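# Nearly Linear Local Algorithms for Shortest Paths and Event-Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction algorithms for shortest paths are local: a single token that walks along the graph can execute them, with all data kept at the nodes. Their strongly polynomial versions need order $n^2$ moves even on sparse graphs. We show that locality does not force this cost. For directed graphs with $n$ nodes, $m$ arcs and arbitrary nonnegative real lengths, we give a deterministic algorithm that makes $O(m\log^4 n)$ moves. Its token carries $O(1)$ words and may cross arcs in either direction, and lengths are only added and compared. The same bound therefore holds for the number of messages in an asynchronous network. The method extends to deterministic event-driven systems with one initiator, a finite history and arbitrary totally ordered timestamps. These can be simulated, without lookahead, with $O(\log^3 n)$ expected moves per event after $O(m\log^4 n)$ expected moves of preprocessing. We also answer a question of Bertsekas, Pallottino and Scutellà by showing that their bound on failed extension cycles is tight.

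**Keywords:** shortest path, auction, strongly polynomial algorithm, message complexity, discrete event simulation

## 1. Introduction

The subject of this paper is the cost of computing shortest paths without a global priority queue. The auction algorithm of Bertsekas [4] does so by moving the end of a single path and comparing the prices of neighboring nodes. Its running time is pseudopolynomial. Bertsekas, Pallottino and Scutellà [5] used graph reduction to obtain versions with running times $O(n\min\{m,n\log n\})$ and $O(n^2)$. They left open whether the estimate behind the first bound is tight.

These algorithms cannot be subquadratic. Starting from zero prices, they reach the nodes in order of distance, and on two paths with interleaved distances this alone takes $\Omega(n^2)$ moves. Label correcting methods are free of this order, but may scan a node many times. The question is whether a local method can avoid both costs, with a bound that is independent of the lengths.

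We show that it can. Our model has one token, which carries $O(1)$ words and crosses arcs in either direction. The memory of a node is not restricted. We prove the following.

(a) Shortest paths from one origin, with nonnegative real lengths, can be found deterministically in $O(m\log^4 n)$ moves and time. Each further problem on the same graph costs $O(m\log^3 n)$ (Prop. 6).

(b) A deterministic event-driven system with one initiator and a finite history of $W$ events can be simulated in $O(m\log^4 n+W\log^3 n)$ expected moves (Prop. 7). Timestamps are only compared, and no minimum delay between cause and effect is assumed. The nodes must be able to respond to tentative inputs, and this local computation is not counted.

(c) The bound $O(n\min\{m,n\log n\})$ of [5] is tight (Prop. A.1).

Both (a) and (b) come from one node selection rule. It lets the token work ahead of the global minimum, and we show that the work wasted in this way is paid for by the messages that cross cluster boundaries. Our bounds concern total communication, not parallel time.

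The closest earlier results are for integer data. The synchronizers of Awerbuch and Peleg [2] and of Ghaffari and Trygub [14] give asynchronous breadth-first search with $m\,\mathrm{polylog}\,n$ messages. They rely on the fact that every hop advances time by one unit. Ghaffari and Trygub [15] obtain a nearly linear message bound for synchronous undirected networks with integer lengths, with factors logarithmic in the largest length. For real lengths, a distributed version of Dijkstra's algorithm takes $O(n^2)$ messages, Frederickson [11] obtains $O(n^{5/3})$ on planar networks, and Elkin [9] reduces the number of synchronous rounds. We know of no earlier bound of the form $m^{1+o(1)}$, even for graphs of bounded degree.

Travel costs are also studied in heap selection [17], [6] and in treasure hunting [7]. The first problem concerns trees, where a value once seen is never wrong. The second concerns unweighted graphs and an agent that carries its whole map.

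In distributed simulation, conservative methods [8] can creep around cycles of small delay, much as the original auction algorithm does. Optimistic methods [16] can suffer cascades of rollbacks; see [12]. We know of no earlier polylogarithmic bound on the communication per event for arbitrary networks and timestamps.

Several of our ingredients are borrowed. Choosing a scale from the largest power of 2 that divides a counter is done in [2]. Ball growing comes from [1], and random hierarchies from [3], [10]. Building each scale with the help of the smaller ones is done in [14]. Section 6 uses Time Warp [16] with lazy cancellation [13]. What is new is the selection rule and its bound on wasted work.

Section 2 defines the model. Section 3 analyzes the selection rule on a given hierarchy of clusters, and Section 4 applies it to shortest paths. Section 5 constructs the hierarchy. Section 6 treats event-driven systems, and the Appendix proves (c).

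## 2. Local Algorithms and Hierarchies

Let $(\mathcal N,\mathcal A)$ be a directed graph with $n\ge2$ nodes, $m$ arcs, origin 1 and lengths $a_{ij}\ge0$. There are no loops or parallel arcs. An *edge* is an unordered pair of nodes joined by an arc, and $E$ is the set of edges. We assume that $(\mathcal N,E)$ is connected, since only the component of the origin matters. Logarithms are in base 2.

A *word* holds a real number or an integer of $O(\log n)$ bits. Each node has its own memory, which initially holds its identifier and its incident arcs with their lengths. A *local algorithm* controls a token that starts at the origin and carries $O(1)$ words. The token may compute with these words and with the memory of the node it occupies. It may also *move* across an edge. The running time counts moves and elementary operations.

If each move is regarded as a message, a local algorithm is a distributed protocol. It is correct under arbitrary delays, because only one message is ever in transit.

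A *hierarchy* of height $h\ge1$ is a sequence of partitions of $\mathcal N$, at levels $0,\dots,h$, each refining the next. Level 0 consists of the singletons, and level $h$ of $\mathcal N$ alone. The parts are called *clusters*. Equal sets at different levels count as different clusters, so the clusters form a rooted tree. We always have $h=O(\log n)$.

Each cluster has a *leader* node, and the leader of the level 0 cluster $\{i\}$ is $i$. The leader of a level $k$ cluster is joined to the leader of each child by a walk of at most $2^{k+2}$ edges. This walk is called a *link*, and is recorded by pointers at its nodes.

The *weight* of an edge $e$ is
$$\rho(e)=2^k,$$
where $k$ is the lowest level at which both ends of $e$ lie in one cluster. Thus $\rho(e)\ge2$. Both ends store this weight, and an arc has the weight of its edge.

Applied to hop distances, the theorem of Fakcharoenphol, Rao and Talwar [10] states that every connected graph has a random hierarchy with
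$$\mathbf E\,\rho(e)=O(\log n)\qquad\text{for every edge } e. \tag{1}$$
We use (1) only to state sharper bounds for a hierarchy that is supplied in advance.

## 3. Node Selection with Limited Contraction

We consider a process that runs in iterations $t=0,1,\dots$. At the start of iteration $t$, each node $i$ has a *key* $p_i(t)$ from a totally ordered set with largest element $\infty$. Initially only the origin has a finite key. For a cluster $C$, let $p_C(t)=\min_{i\in C}p_i(t)$.

Iteration $t$ takes place at a node $i_t$, whose key we denote by $x_t$. If $x_t=\infty$, nothing happens. Otherwise $i_t$ may make *deliveries* to some of its neighbors. Each delivery is said to have key $x_t$, and has the weight of the edge it uses. Only the keys of $i_t$ and of the recipients may change, and we require that
$$p_j(t+1)\ge\min\{p_j(t),x_t\}\qquad\text{for all } j. \tag{2}$$

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of 2 that divides $t$, and put
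$$k(t)=\min\{h,\nu(t)+1\}.$$
Let $C(t)$ be the level $k(t)$ cluster containing $i_{t-1}$. The selection rule is that **$i_t$ is a node of smallest key in $C(t)$**. If all these keys are infinite, then $i_t=i_{t-1}$. We set $i_0=1$, $k(0)=h$ and $C(0)=\mathcal N$.

To implement the rule, each leader keeps a heap with a *price* $q_C$ for each child $C$. Initially all prices are infinite. The clusters that contain the current node form a path $P$ in the tree of clusters. We maintain
$$q_C=p_C\qquad\text{for every cluster } C \text{ not on } P. \tag{3}$$
Iteration 0 consists of Step 3 below, and every later iteration of all three steps.

*Typical Iteration with Limited Contraction*

**Step 1: (Contraction)** Climb the links from $\{i_{t-1}\}$ to $C(t)$. On passing from a cluster $C$ to its parent, set $q_C$ to the smallest price of a child of $C$. At level 0, use the key of the node.

**Step 2: (Extension)** If all children of $C(t)$ have infinite price, return to $i_{t-1}$. Otherwise descend to level 0, always choosing a child of smallest price. The node reached is $i_t$.

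**Step 3: (Work)** Perform the iteration of the process at $i_t$. For each delivery, cross the edge to the recipient $j$. If the key of $j$ changes, climb from $\{j\}$ to the lowest cluster containing both $i_t$ and $j$, setting prices as in Step 1. Then retrace these moves to $i_t$.

The token retraces a climb by means of pointers that it leaves at the leaders. By induction on the level, every price is correct when it is set. A cluster leaves $P$ only after its price has been set in Step 1, and Step 3 repairs every affected cluster off $P$. Hence (3) is preserved, and Step 2 follows the selection rule.

Let $R(T)$ be the total weight of the deliveries made in iterations $0,\dots,T-1$.

PROPOSITION 1. *The first $T$ iterations take $O(Th+R(T))$ moves. Apart from the computations of the process itself, they take $O((T+R(T))\log n)$ time.*

PROOF. Steps 1 and 2 take $O(2^{k(t)})$ moves and $O(k(t))$ heap operations. At most $T/2^{k-1}$ of the iterations $1,\dots,T$ have $k(t)=k$. Summing over $k$ gives $O(Th)$ moves and $O(T)$ heap operations. A delivery of weight $2^k$ takes $O(2^k)$ moves and $O(k)$ heap operations. □

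### *Estimate of the Wasted Work*

Fix $T\ge1$ such that $\theta=p_{\mathcal N}(T-1)$ is finite. By (2), $p_{\mathcal N}$ is nondecreasing. Call an iteration $t<T$ *settled* if $x_t\le\theta$ and no delivery to $i_t$ in iterations $t,\dots,T-1$ has key less than $x_t$. The following proposition is the basis of all our upper bounds.

PROPOSITION 2. *At most $R(T)$ of the first $T$ iterations are not settled.*

PROOF. Say that a cluster $C$ is *safe at* $t<T$ if $p_C(t)\le\theta$ and every delivery to a node of $C$ in iterations $t,\dots,T-1$ has key at least $p_C(t)$. A delivery *enters* $C$ if its recipient is in $C$ and its sender is not. It *leaves* $C$ if the reverse holds.

Suppose that no delivery enters $C$ in iteration $t$. Then either $i_t\in C$ and $x_t\ge p_C(t)$, or the iteration does not affect $C$. In both cases $p_C(t+1)\ge p_C(t)$, and every delivery to $C$ in this iteration has key at least $p_C(t)$. In particular, $\mathcal N$ is safe at every $t<T$. We need three further facts.

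(i) *If $C$ is safe at $t$, $C'\subseteq C$ and $p_{C'}(t)=p_C(t)$, then $C'$ is safe at $t$.* This is immediate from the definition.

(ii) *If $t<t'$, $C$ is safe at $t'$, and no delivery enters $C$ in iterations $t,\dots,t'-1$, then $C$ is safe at $t$.* Indeed, $p_C(t)\le p_C(t')\le\theta$. Deliveries to $C$ in iterations $t,\dots,t'-1$ have key at least $p_C(t)$, and later ones have key at least $p_C(t')$.

(iii) *If $1\in C$ and no delivery leaves $C$ in the first $T$ iterations, then $C$ is safe at every $t<T$.* In this case the keys outside $C$ remain infinite, so (i) applies to $C\subseteq\mathcal N$.

Call $t$ *good* if $C(t)$ is safe at $t$, and *bad* otherwise. If $t$ is good, then $\{i_t\}$ is safe at $t$ by (i), so $t$ is settled. It therefore suffices to count the bad iterations.

A bad $t$ has $k(t)<h$, so $t\ge1$ and $k(t)=\nu(t)+1$. For $t\ge1$, let
$$t^*=t-2^{\nu(t)},$$
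which is $t$ with its lowest nonzero binary digit cleared. Call $s$ a *lapse* if $s$ is bad and $s^*$ is good.

If $t$ is bad, the sequence $t,t^*,t^{**},\dots$ ends at the good iteration 0, so it contains a lapse $s$. This lapse satisfies $s\le t<s+2^{\nu(s)}$. Hence the number of bad iterations is at most
$$\sum_{\text{lapses } s}2^{k(s)-1}. \tag{4}$$

Let $s$ be a lapse, and put $k=k(s)$ and $C=C(s)$. We have $k(t)<k$ for $s^*<t<s$, so $i_{s^*}\in C$. Also $k(s^*)>k$, so $C\subseteq C(s^*)$. The node $i_{s^*}$ has the smallest key in $C(s^*)$, and $s^*$ is good. By (i), *$C$ is safe at $s^*$, although it is not safe at $s$.*

Now let $s_1<s_2<\cdots$ be the lapses that have the same cluster $C$, of level $k$. They are odd multiples of $2^{k-1}$, so $s_l<s_{l+1}^*$. By (ii), some delivery enters $C$ in iterations $s_l,\dots,s_{l+1}^*-1$. We charge $s_{l+1}$ to that delivery.

It remains to charge $s_1$. If $1\notin C$, then $p_C(0)=\infty$ and $C$ is not safe at 0. By (ii), some delivery enters $C$ before iteration $s_1^*$. If $1\in C$, then some delivery leaves $C$, by (iii). We charge $s_1$ to the delivery so found.

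The lapses of $C$ are thus charged to distinct deliveries that enter or leave $C$. A delivery of weight $2^r$ enters or leaves two clusters at each level below $r$, and no others. Its total charge in (4) is at most
$$2\sum_{k=1}^{r-1}2^{k-1}<2^r.$$
Summing over the deliveries proves the proposition. □

### *Checkpoints*

In both of our applications, $R(t)\le t$ for all $t$. Suppose that $t=2^l$. Then no delivery has yet left the origin's cluster of level $\min\{l,h\}$. This cluster therefore contains $i_{t-1}$ and all nodes with finite keys, and so does $C(t)$. Consequently the token knows $p_{\mathcal N}(t)$ after Step 1. We call these moments *checkpoints*, and test for termination only there.

## 4. The Shortest Path Algorithm

We apply the rule to a label correcting method. The one unusual feature is that a node must be selected several times before it is scanned. This makes it pay in advance for the waste that its deliveries may cause.

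For use in Section 5, we allow an arc to transform a label $x$ into $f_{ij}(x)$. Here $f_{ij}$ is nondecreasing, $f_{ij}(x)\ge x$, and the value $\infty$ is permitted. Ordinary lengths correspond to $f_{ij}(x)=x+a_{ij}$. The distance $d_j$ is the smallest value obtained from 0 by applying these functions along a walk from 1 to $j$.

Each node has a label $u_i$ and a counter $c_i$. Initially $u_1=p_1=0$, all other labels and keys are infinite, and all counters are zero. Let
$$\sigma_i=1+2\sum_{(i,j)\in\mathcal A}\rho(i,j).$$

*Work at a Node $i$ with Finite Key*

**Step 3(a): (Waiting)** Add 1 to $c_i$. If $c_i<\sigma_i$, end the iteration.

**Step 3(b): (Scan)** Set $c_i:=0$ and $p_i:=\infty$, and make a delivery along every arc $(i,j)$. If $f_{ij}(u_i)<u_j$, set both $u_j$ and $p_j$ to $f_{ij}(u_i)$, and make $i$ the predecessor of $j$.

A finite key equals the label of its node, so (2) holds. Each scan of $i$ uses up $\sigma_i$ iterations, so
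$$R(T)\le T/2. \tag{5}$$

The algorithm stops at a checkpoint if $p_{\mathcal N}=\infty$. If only certain marked destinations are required, and their number is known, it also stops when all of them have labels at most $p_{\mathcal N}$. To test this, the token tours the tree of the arcs along which nodes were first labeled. At checkpoint $t$ this takes $O(t)$ moves.

Let $\delta$ be the largest distance of a required destination, with $\delta=\infty$ for the all destinations problem.

PROPOSITION 3. *Let $S$ be the total weight of the arcs whose start nodes have finite distance at most $\delta$. Given the hierarchy, the algorithm finds the distances of the required destinations in $O((1+S)\log n)$ moves and time.*

PROOF. Finite labels are values of walks, so $u_j\ge d_j$. We claim that between iterations
$$d_j<p_{\mathcal N}\quad\text{implies}\quad u_j=d_j. \tag{6}$$
Take an optimal walk $j_0=1,\dots,j_q=j$, with successive values $0=y_0\le\dots\le y_q=d_j$. If $u_{j_l}\le y_l$, then $u_{j_l}<p_{\mathcal N}$, so $j_l$ has been scanned with its present label. Hence $u_{j_{l+1}}\le y_{l+1}$, and (6) follows by induction.

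By (6), every label that is at most $p_{\mathcal N}$ is correct. This justifies the stopping test.

Now ignore the test, and take any $T$ for which $\theta=p_{\mathcal N}(T-1)$ is finite and at most $\delta$. Consider a settled iteration $t$ at a node $i$. Only a delivery with key less than $x_t=u_i$ could lower $u_i$, so the label is unchanged at time $T$. It is at most $\theta\le p_{\mathcal N}(T)$, so it equals $d_i$.

A node $i$ has at most $\sigma_i$ iterations with key $d_i$, because it is then scanned and its key remains infinite. By Prop. 2 and (5),
$$T\le\sum_{d_i\le\theta}\sigma_i+T/2.$$
Every node in this sum other than the origin is the end of an arc counted in $S$. The sum is therefore at most $1+3S$, and $T\le2+6S$.

It follows that after $2+6S$ iterations, $p_{\mathcal N}$ is infinite or exceeds $\delta$. By (6), the test succeeds at the next checkpoint. Prop. 1 gives the stated bound. □

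For ordinary lengths, the predecessors trace shortest paths to the required destinations, as in any label correcting method.

Suppose that the random hierarchy (1) is supplied, independently of the lengths. The expected cost is then $O((1+m')\log^2 n)$, where $m'$ is the number of arcs counted in $S$. Thus nearby destinations are found at a cost that depends on the rest of the graph only through $\log n$.

## 5. Local Construction of the Hierarchy

The token first finds $n$, $|E|$ and a spanning tree by depth-first search. Let $h=\lceil\log n\rceil$, and let $\Lambda$ be the smallest power of 2 that is at least $1+\log(4|E|)$.

We construct partitions $\Pi_0,\dots,\Pi_{h-1}$ of $\mathcal N$, which need not be nested. Each part of $\Pi_k$ is spanned by a tree of depth at most $2^k$. Let $K_k$ be the set of edges that join different parts of $\Pi_k$. The partition $\Pi_0$ consists of the singletons, so $K_0=E$.

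Given $\Pi_0,\dots,\Pi_{k-1}$, we define a hierarchy $H_k$ of height $k$. For $l<k$, its level $l$ clusters are the connected components that remain when $K_l\cup\dots\cup K_{k-1}$ is removed. Each of them lies within one part of $\Pi_l$. An edge $e$ has weight $\rho_k(e)=2^{l+1}$, where $l<k$ is the largest index with $e\in K_l$. Hence
$$S_k:=\sum_{e\in E}\rho_k(e)\ \le\ Z_k:=\sum_{l<k}2^{l+1}|K_l|. \tag{7}$$

One traversal of the graph per level finds the clusters, picks a member of each as its leader, and informs the other members. For $1\le l<k$, the links of a level $l$ cluster are routed in the tree of the part of $\Pi_l$ that contains it. The token finds these routes from a depth-first numbering of that tree. Each link has at most $2^{l+1}$ edges, and there are at most $1+\sum_{j=l-1}^{k-1}|K_j|$ links at this level. Summing over $l$, the installation takes $O(m\log n+Z_k)$ moves, with $O(\log n)$ time per move.

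For $k=h$, the top links are routed in the spanning tree, within the same bound. This gives the final hierarchy $H_h$. For $k<h$, we do not install the top links, since they could be too long. The next proposition shows that $H_k$ can be used nonetheless.

### *Searching a Ball*

Let $U$ be a marked set of nodes and let $c\in U$. Let $B(r)$ be the set of nodes within $r$ edges of $c$ in the subgraph induced by $U$.

PROPOSITION 4. *Suppose that $H_k$ is installed except for its top links, and that $r\le2^k$. Starting at $c$, the token can find $B(r)$, its distances from $c$, and a breadth-first tree, in moves and time*
$$O\Big(\log n\sum_{i\in B(r)}\ \sum_{e\ni i}\rho_k(e)\Big).$$

PROOF. Run the all destinations algorithm of Section 4 with origin $c$, treating every edge as two arcs. Put $f_{ij}(x)=x+1$ if $j\in U$ and $x+1\le r$, and $f_{ij}(x)=\infty$ otherwise. Make $c$ the leader of the top cluster, and create its links only when they are needed. A child that has no link yet is understood to have infinite price.

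When the token first has to pass from a level $k-1$ cluster $C$ to the top, it has just climbed from a labeled node $j\in C$. It returns to $j$ and follows predecessors to $c$, recording this walk as the link. The first portion has fewer than $2^{k+1}$ edges. The second has at most $r$, since labels decrease by at least 1 at each predecessor. The link thus has admissible length, and creating it costs no more than a constant times using it. Prop. 3 gives the bound.

The run leaves all counters at zero and all prices infinite. The labels and temporary links can be erased within the same bound, so $H_k$ can be reused. □

### *Growing the Parts*

PROPOSITION 5.

*(a) A deterministic local algorithm constructs a hierarchy with $\sum_e\rho(e)=O(m\log^2 n)$ in $O(m\log^4 n)$ moves and time.*

*(b) A randomized local algorithm constructs a hierarchy with $\mathbf E\,\rho(e)=O(\log^2 n)$ for every edge $e$ in $O(m\log^4 n)$ expected moves.*

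PROOF. For $k=1,\dots,h-1$, we install $H_k$ and use it to construct $\Pi_k$. Let $U$ be the set of nodes not yet assigned to a part. The token tours the spanning tree. Whenever it meets a node $c\in U$, it chooses a radius $r\le2^k$ and removes $B(r)$ from $U$ as a new part.

(a) We will ensure that
$$|K_k|\le4\Lambda|E|/2^k. \tag{8}$$
By (7), this gives $S_k\le Z_k=O(m\log^2 n)$ for all $k\le h$.

Put $g=2^k/\Lambda$. If $g<1$, the singletons satisfy (8). Otherwise $g$ is an integer power of 2. Define
$$\mu_i=\sum_{e\ni i}\Big(\frac1{|E|}+\frac{\rho_k(e)}{S_k}\Big),\qquad V(r)=\sum_{i\in B(r)}\mu_i.$$
Then $\mu_i\ge1/|E|$ and $\sum_i\mu_i=4$.

Search the balls of radii $g,2g,\dots$ until the first $b\in\{0,g,2g,\dots\}$ is found with $V(b+g)\le2V(b)$. The quantity $V$ can double at most $\Lambda-1$ times, so $b+g\le2^k$. Next halve the interval $[b,b+g]$ repeatedly, each time keeping a half over which $V$ grows least. This takes $O(\log n)$ tours of $B(b+g)$, and gives an integer $r$ with $b\le r<b+g$ and
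$$V(r+1)-V(r)\le V(b)/g\le V(r)/g.$$
We use this radius.

Every edge from $B(r)$ to the rest of $U$ contributes at least $1/|E|$ to $V(r+1)-V(r)$. There are therefore at most $|E|V(r)/g$ such edges. The parts are disjoint, so their values $V(r)$ sum to 4, and (8) follows.

By the choice of $b$, the values of $V$ for the balls searched from $c$ sum to at most $4V(b)\le4V(r)$. By Prop. 4, these searches cost $O(S_kV(r)\log n)$, which also covers the tours. Summing over the parts and adding the installation of $H_k$, stage $k$ costs $O(m\log^3 n)$. There are $O(\log n)$ stages.

(b) Let $\gamma=\min\{1,4\Lambda/2^k\}$. For each ball, let $r$ be the number of failures before the first success in independent trials with success probability $\gamma$, truncated at $2^k$.

First ignore the truncation. While both ends of an edge $e$ are in $U$, their distances from $c$ differ by at most 1 if finite. Given that the ball reaches the nearer end, it misses the other with probability at most $\gamma$. Hence $e\in K_k$ with probability at most $\gamma$.

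The probability that any radius is truncated is at most $n(1-\gamma)^{2^k}\le n^{-3}\le\gamma$. Thus $\Pr(e\in K_k)\le8\Lambda/2^k$. It follows that $\mathbf E\,\rho_k(e)=O(\log^2 n)$ and $\mathbf E\,Z_k=O(m\log^2 n)$ for all $k\le h$. The balls searched in stage $k$ are disjoint, so by Prop. 4 the stage takes $O((m+Z_k)\log n)$ moves. Summing the expectations over $k$ completes the proof. □

Combining Props. 3 and 5(a) gives our main result.

PROPOSITION 6. *A deterministic local algorithm solves the single origin/all destinations problem with nonnegative real lengths in $O(m\log^4 n)$ moves and time. It uses lengths only in additions and comparisons. Each subsequent problem on the same graph, with any origin and any nonnegative lengths, takes $O(m\log^3 n)$ moves and time.*

## 6. Event-Driven Systems

A wrong distance label is simply overwritten by a better one. In a general system, a wrong message has to be withdrawn, together with its consequences. We now show that Prop. 2 pays for this as well.

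An *event* is a record of $O(1)$ words that names a sender and an adjacent receiver. Events are totally ordered, for example by timestamp with ties broken by the remaining fields. The weight $\rho(e)$ of an event $e$ is that of its edge.

Each node $i$ can evaluate a *response function* $F_i$. For every finite set $I$ of events addressed to $i$, the value $F_i(I)$ is the finite set of events that $i$ would send if it received exactly $I$. We make two assumptions.

(1) Whether $e\in F_i(I)$ depends only on the events of $I$ that are smaller than $e$.

(2) $F_i(\emptyset)$ is nonempty only for $i=1$.

For a set $X$ of events, let $X_i^-$ be the subset received by $i$, and $X_i^+$ the subset sent by $i$. We call $X$ a *history* if $X_i^+=F_i(X_i^-)$ for all $i$. We assume that a finite nonempty history $X$ exists, and that a word can hold $O(\log(n|X|))$ bits. A sequential simulator would generate $X$ in increasing order from a global priority queue.

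Our algorithm maintains a tentative set $Y$, initially empty. Node $i$ stores $Y_i^-$, $Y_i^+$ and a counter $c_i$, initially zero. Its key is the smallest event in the symmetric difference of $F_i(Y_i^-)$ and $Y_i^+$, or $\infty$ if these sets are equal.

*Work at a Node $i$ with Finite Key $e$*

**Step 3(a): (Withdrawal)** If $e\in Y$, remove it from $Y$ by a delivery to its receiver, and end the iteration.

**Step 3(b): (Waiting or Sending)** Add 1 to $c_i$. If $c_i\ge5\rho(e)$, set $c_i:=0$ and insert $e$ in $Y$ by a delivery to its receiver.

The algorithm stops at the first checkpoint with $p_{\mathcal N}=\infty$.

PROPOSITION 7. *Given a hierarchy, the algorithm stops with $Y=X$ after $O\big(\log n\sum_{e\in X}\rho(e)\big)$ moves. If the response functions are fixed independently of the hierarchy, the expected number of moves is*

*(a) $O(|X|\log^2 n)$ when the random hierarchy of Eq. (1) is supplied;*

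*(b) $O(m\log^4 n+|X|\log^3 n)$ when nothing is supplied.*

PROOF. A delivery of $e$ removes $e$ from the sender's symmetric difference. It changes the receiver's response only in events larger than $e$. Hence Eq. (2) holds.

We claim that between iterations
$$X\text{ and }Y\text{ agree on all events smaller than }p_{\mathcal N}. \tag{9}$$
Let $e$ be the smallest event on which they differ, and let $i$ be its sender. The sets $Y_i^-$ and $X_i^-$ agree below $e$. Thus $e\in F_i(Y_i^-)$ if and only if $e\in X$, that is, if and only if $e\notin Y$. So $p_i\le e$, which proves (9). In particular, $Y=X$ when $p_{\mathcal N}=\infty$.

In the first $T$ iterations, the sendings have total weight at most $T/5$. Each withdrawal follows its own earlier sending of the same event. Therefore $R(T)\le2T/5$. Since all weights are at least 2, there are at most $T/10$ withdrawals.

Suppose that $\theta=p_{\mathcal N}(T-1)$ is finite. Consider a settled iteration $t$ that is not a withdrawal, at a node $i$ with key $e$. Then $e\in F_i(Y_i^-)$. The part of $Y_i^-$ below $e$ is constant from time $t$ to time $T$. Since $e\le\theta\le p_{\mathcal N}(T)$, this part agrees with $X_i^-$ by (9). It follows that $e\in X$, and that the part of $F_i(Y_i^-)$ up to and including $e$ is constant over the same period.

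Consequently $e$ remains the key of $i$ until it is sent, and after that it is not the key again before time $T$. So each $e\in X$ accounts for at most $5\rho(e)$ settled iterations that are not withdrawals. By Prop. 2,
$$T\le5\sum_{e\in X}\rho(e)+\frac T{10}+\frac{2T}5,$$
that is, $T\le10\sum_{e\in X}\rho(e)$.

After this many iterations all keys are infinite, and the algorithm stops at the next checkpoint. Prop. 1 gives the bound on moves. Since $X$ does not depend on the hierarchy, (a) follows from Eq. (1) and (b) from Prop. 5(b). □

## Appendix

Here we return to the auction algorithm with graph reduction of [5, Section 3], started from zero prices. We write $\pi_i$ for its prices, $P$ for its path and $d_i$ for the shortest distances.

We recall how it works. When a node $i$ first becomes the terminal node of $P$, it is scanned: its incoming arcs off $P$ are deleted, and it offers the value $d_i+a_{ij}$ along each outgoing arc $(i,j)$. Of the arcs along which $j$ has received offers, only the best is kept. A terminal node with no outgoing arcs is deleted. Otherwise, if $\pi_i<\min_j\{a_{ij}+\pi_j\}$, the price is raised to this minimum and $P$ is contracted (unless $i=1$). If equality holds, $P$ is extended along a minimizing arc.

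An extension cycle *fails* if it ends at a previously scanned node from which no extension is possible. It is shown in [5] that there are $O(\min\{m,n\log n\})$ failed cycles. The example below attains this bound. Its pattern of offsets that are powers of 2 is familiar from the extremal theory of 0–1 matrices; see [18].

PROPOSITION A.1. *For all integers $q\ge2$ and $1\le k\le\log q$, there is a problem with $5q+1$ nodes and $\Theta(qk)$ arcs on which the algorithm performs at least $qk$ failed extension cycles and $q^2k$ extensions.*

PROOF. Put $M=k+2$ and $\ell_s=M(2^s-1)+s+1$. The graph consists of:

- a path of $q$ arcs of length 0 from the origin to a node $z$;
- nodes $r_1,\dots,r_{2q}$, with an arc $(z,r_i)$ of length $Mi$;
- nodes $c_2,\dots,c_{2q}$, with an arc $(r_i,c_{i+2^s})$ of length $\ell_s$, called *arc $s$ of $r_i$*, whenever $0\le s\le k$ and $i+2^s\le2q$;
- a node $w$, with an arc $(1,w)$ of length $3Mq$.

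By [5, Prop. 1], every undeleted node $v$ satisfies $\pi_1\le d_v+\pi_v$, with equality when $v$ is terminal. Prices never decrease, and a node changes its price or is deleted only while it is terminal. Thus $v$ first becomes terminal when $\pi_1=d_v$. Because of $w$, the price $\pi_1$ eventually reaches $3Mq$. The nodes $c_j$ keep price zero until they are deleted.

The offers to $c_j$ arrive in order of decreasing $s$, and have the decreasing values $M(j-1)+s+1$. Hence, for $s\ge1$, arc $s$ of $r_i$ is deleted exactly at the scan of $r_{i+2^{s-1}}$, when $\pi_1=M(i+2^{s-1})$.

Fix $i\le q$, so that $r_i$ has all the arcs $0,\dots,k$, and put $\tau(i,s)=Mi+\ell_s$. The first iteration at $r_i$ sets its price to $\ell_0$. Suppose that its price has been set to $\ell_s$. Since $\tau(i,s)<3Mq$, the node must later be deleted or have its price raised, and this happens when $\pi_1=\tau(i,s)$. If $s<k$, arc $s+1$ is then still present, because $\tau(i,s)<M(i+2^s)$. So the price rises to $\ell_{s+1}$. By induction, it takes all the values $\ell_0,\dots,\ell_k$.

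Now let $1\le s\le k$. After the contraction that sets its price to $\ell_s$, the node $r_i$ next becomes terminal by an extension, with $\pi_1=\tau(i,s)>M(i+2^{s-1})$. Arc $s$ has been deleted by then, so the extension cycle fails.

The $qk$ numbers $\tau(i,s)$ are distinct, since $\tau(i,s)$ has remainder $s+1$ modulo $M$. The price $\pi_1$ changes only when $P=(1)$. Each of these failures is therefore preceded by its own $q$ extensions from the origin to $z$. □

Denser examples, with up to $\Theta(q^2)$ arcs, are obtained by adding arcs of length 1 that point backward along the initial path. Each is deleted before its start node is reached, so the run is unaffected. Hence the worst-case number of failed extension cycles is $\Theta(\min\{m,n\log n\})$, and the worst-case running time is $\Theta(n\min\{m,n\log n\})$.

## References

1. B. Awerbuch, "Complexity of Network Synchronization," J. ACM, vol. 32, pp. 804–823, 1985.
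2. B. Awerbuch and D. Peleg, "Network Synchronization with Polylogarithmic Overhead," Proc. 31st FOCS, pp. 514–522, 1990.
3. Y. Bartal, "Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications," Proc. 37th FOCS, pp. 184–193, 1996.
4. D.P. Bertsekas, "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, vol. 1, pp. 425–447, 1991.
5. D.P. Bertsekas, S. Pallottino, and M.G. Scutellà, "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, vol. 4, pp. 99–125, 1995.
6. S. Borst, D. Dadush, S. Huiberts, and D. Kashaev, "A Nearly Optimal Randomized Algorithm for Explorable Heap Selection," arXiv:2210.05982, 2022.
7. S. Bouchard, Y. Dieudonné, A. Labourel, and A. Pelc, "Almost-Optimal Deterministic Treasure Hunt in Arbitrary Graphs," arXiv:2010.14916, 2020.
8. K.M. Chandy and J. Misra, "Distributed Simulation: A Case Study in Design and Verification of Distributed Programs," IEEE Trans. on Software Engineering, vol. 5, pp. 440–452, 1979.
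9. M. Elkin, "Distributed Exact Shortest Paths in Sublinear Time," arXiv:1703.01939, 2017.
10. J. Fakcharoenphol, S. Rao, and K. Talwar, "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," J. of Comput. Sys. Sci., vol. 69, pp. 485–497, 2004.
11. G.N. Frederickson, "A Distributed Shortest Path Algorithm for a Planar Network," Information and Computation, vol. 86, pp. 140–159, 1990.
12. R.M. Fujimoto, "Parallel Discrete Event Simulation," Comm. ACM, vol. 33, no. 10, pp. 30–53, 1990.
13. A. Gafni, "Rollback Mechanisms for Optimistic Distributed Simulation Systems," Proc. SCS Multiconference on Distributed Simulation, pp. 61–67, 1988.
14. M. Ghaffari and A. Trygub, "A Near-Optimal Deterministic Distributed Synchronizer," arXiv:2305.06452, 2023.
15. M. Ghaffari and A. Trygub, "A Near-Optimal Low-Energy Deterministic Distributed SSSP with Ramifications on Congestion and APSP," arXiv:2409.15470, 2024.
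16. D.R. Jefferson, "Virtual Time," ACM Trans. on Programming Languages and Systems, vol. 7, pp. 404–425, 1985.
17. R.M. Karp, M. Saks, and A. Wigderson, "On a Search Problem Related to Branch-and-Bound Procedures," Proc. 27th FOCS, pp. 19–28, 1986.
18. G. Tardos, "On 0–1 Matrices and Small Excluded Submatrices," J. Combinatorial Theory, Series A, vol. 111, pp. 266–288, 2005.
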